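# KAM Theory for Hamiltonian Neural Networks: Sharp Dependence on the Training Loss and the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian neural network trained on an integrable system is a perturbation of that system. Chen, Matsubara, and Yaguchi used this observation to conclude that, with high probability, the trained model has invariant tori. We determine how much of the phase space these tori fill. Consider an analytic non-degenerate system with $M$ degrees of freedom and norm-bounded $\tanh$ networks of any width. If the mean squared training loss is $L$, the volume not covered by surviving tori is $O(L^{1/4}\log^{(3M-1)/4}(1/L))$, up to a term that is exponentially small in a power of the sample size. This bound is optimal, including the power of the logarithm. We also show that the number of samples needed to guarantee a lost volume below $\eta$ is of exact order $\log^{2M}(1/\eta)$, for every sampling distribution that is not singular. The main step identifies the lost set, to leading order, with an explicit union of pendulum islands.

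## 1 Introduction

A conservative mechanical system with $M$ degrees of freedom evolves according to

$$\frac{du}{dt}=S\frac{\partial H}{\partial u},\qquad u\in\mathbb R^{d},\quad d=2M, \tag{1}$$

where $H$ is the energy and $S$ is an invertible skew-symmetric matrix. A Hamiltonian neural network (HNN; Greydanus, Dzamba, and Yosinski 2019) replaces $H$ by a network $H_{\rm NN}$. The network is fitted at sample points $u_1,\dots,u_n$ by reducing the loss

$$L_{\rm train}=\frac1n\sum_{i=1}^n|\nabla H_{\rm NN}(u_i)-\nabla H(u_i)|^2. \tag{2}$$

If (1) is integrable, its phase space is foliated by tori carrying quasi-periodic motions. The learned system is in general not integrable, so one would like to know how much of this structure it retains.

Chen, Matsubara, and Yaguchi (2022, Theorem 10) approached this question with the Kolmogorov–Arnold–Moser (KAM) theory. They assume a sampling density bounded below, a $p$-norm loss with $p>2M$, and a generalization bound for $\sup|H-H_{\rm NN}|$. They conclude that invariant tori exist with probability at least

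$$1-\exp\Big(-n\Big(\frac{\varepsilon_0-c_1L_{\rm train}-c_2R_n}{c_3}\Big)^2\Big),$$

where $\varepsilon_0$ is a KAM threshold and $R_n$ bounds a Rademacher complexity. This statement gives no rate for the volume of the tori. It therefore does not say what loss, or how many samples, a prescribed volume requires.

We answer both questions. Let $\mu(H_{\rm NN})$ be the volume of the set not covered by deformations of the original tori (Definition 1), and put

$$\Phi(L)=L^{1/4}\big(\log(e+1/L)\big)^{(3M-1)/4},\qquad \Phi(0)=0.$$

Our contributions are the following.

1. **A bound on the lost volume (Theorem 6(i)).** For analytic targets and a sampling density bounded below, with probability at least $1-\delta$, all norm-bounded $\tanh$ networks satisfy
$$\mu(H_{\rm NN})\le C\,\Phi(L_{\rm train})+C\exp\big(-c\,(n/\log(n/\delta))^{1/(2M)}\big).$$
The loss is the ordinary mean squared error, and the constants do not depend on the width. We also treat $C^\infty$ systems and noisy labels.

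2. **Removal of the lower bound on the density (Theorem 6(ii)).** For any sampling distribution that is not singular, with probability at least $1-Ce^{-cn}$,
$$\mu(H_{\rm NN})\le CL_{\rm train}^{c}+C\exp(-cn^{1/(2M)}).$$
The data may all lie in a small ball that contains no torus.

3. **Matching lower bounds (Theorem 7).** Networks with one hidden layer and bounded weights attain the order $\Phi(L)$. For any $n$ sample points, such a network can have zero training loss and still lose volume $\exp(-Cn^{1/(2M)})$.

## 2 Related work

The closest work is that of Chen, Matsubara, and Yaguchi (2022), to whom the idea of feeding a generalization bound into the KAM theorem is due. Later statistical results, such as the kernel error bounds of Hu, Ortega, and Yin (2024) and Hu et al. (2026), concern the recovery of the Hamiltonian. Choi (2026) studies the regular and chaotic regions of learned systems numerically. We know of no earlier sharp estimate for the volume of the tori of a learned system.

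For an analytic perturbation of size $\varepsilon$, the complement of the KAM tori has measure $O(\sqrt\varepsilon)$ (Neishtadt 1981; Pöschel 1982; Biasco and Chierchia 2018). Here $\varepsilon$ is a supremum over a complex domain, whereas training controls only a real $L^2$ norm. Interpolating between the two gives $O(L^{1/4-b})$ for every $b>0$. To find the exact order we treat the resonances one by one.

The pendulum model of a resonance is classical (Chirikov 1979). Medvedev, Neishtadt, and Treschev (2015) construct tori near resonances, and Biasco and Chierchia (2023) give a much finer analysis for generic Hamiltonians $\frac12|J|^2+\varepsilon f(\theta)$. We use the same division into non-resonant, simply resonant and doubly resonant zones as the latter. The use of Jensen's inequality for the twist outside a separatrix also comes from the work of Biasco and Chierchia. A training error need not be generic or independent of $J$, so we need a statement that is uniform over all perturbations. To exclude tori we use the minimizing property of invariant Lagrangian graphs, as in converse KAM theory (MacKay, Meiss, and Stark 1989; Cheng and Wang 2013).

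The statistical arguments adapt sampling inequalities (Rieger and Zwicknagl 2010), the small-ball method (Koltchinskii and Mendelson 2015), and propagation of smallness (Vessella 1999). Our construction of networks uses Fourier integral representations in the manner of Irie and Miyake (1988) and Barron (1993).

## 3 Brief introduction to Hamiltonian systems and the KAM theory

By the Liouville–Arnold theorem, an integrable system has action-angle variables $(\theta,J)$ near a compact connected regular level set of its first integrals. We work in such a chart, with $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Assumption 1.** We have $M\ge2$. For a closed ball $\mathcal U\subset\mathbb R^M$, there is a symplectic embedding $\phi$ of a neighborhood of $\mathbb T^M\times\mathcal U$ into $\mathbb R^d$ with $H\circ\phi=h(J)$. The frequency map $\omega=\nabla h$ is a diffeomorphism on a neighborhood of $\mathcal U$.

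The last condition follows from the non-degeneracy $\det\nabla^2h\neq0$ after shrinking $\mathcal U$. The learner does not need to know $\phi$.

Fix concentric closed balls $D\subset D'\subset D''\subset\mathcal U$ of strictly increasing radii. Let $\Omega',\Omega'',\Omega$ be the images under $\phi$ of $\mathbb T^M\times D'$, $\mathbb T^M\times D''$, $\mathbb T^M\times\mathcal U$. We write $\Omega_\rho$ for the complex $\rho$-neighborhood of $\Omega$. The *$s$-neighborhood* of $\mathbb T^M\times D$ is the complex set $\{|\operatorname{Im}\theta|<s,\ \operatorname{dist}(J,D)<s\}$. For a set, $|\cdot|$ denotes outer Lebesgue measure.

**Definition 1.** A *primary torus* of a Hamiltonian on $\mathbb T^M\times\mathcal U$ is an invariant graph $J=J_*+\nabla v(\theta)$, with $v\in C^2(\mathbb T^M)$, on which the flow is conjugate to a linear flow with rationally independent frequencies. The *lost set* $\mathcal N$ consists of the points of $\mathbb T^M\times D$ that lie on no primary torus. For the Hamiltonian $H_{\rm NN}\circ\phi$ we put $\mu(H_{\rm NN})=|\mathcal N|$.

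We use two known forms of the KAM theorem.

**Theorem 1 (Biasco and Chierchia 2018).** *There is $A=A(M)$ with the following property. Let $\Lambda\ge2$, $r>0$ and $I_0\in\mathbb R^M$. Let $h_*(I)$ and $f_*(\vartheta,I)$ be real-analytic and holomorphic for $|I-I_0|<2r$, $|\operatorname{Im}\vartheta|<1/\Lambda$. Suppose that on this domain*

$$\|\nabla^2h_*\|\le\Lambda,\qquad |f_*|\le\eta r^2\quad\text{with }\eta\le\Lambda^{-A},$$

*and that $|\det\nabla^2h_*|\ge1/\Lambda$ at real points. Then all of $\mathbb T^M\times B(I_0,r)$, except a set of measure at most $\Lambda^A\sqrt\eta\,r^M$, is covered by primary tori $I=g(\vartheta)$ of $h_*+f_*$ with $|g-I_0|<2r$ and $\|Dg\|\le r$.*

This is their Theorem 1, with its explicit constants bounded by powers of $\Lambda$. The bound on $Dg$ follows by Cauchy's inequality from their estimate of the torus embeddings on a complex strip (equations (27) and (52) of the arXiv version). No bound on $\nabla h_*$ is required.

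**Theorem 2 (Bounemoura 2020, Theorem A).** *Let $h$ be $C^\infty$ and satisfy Assumption 1. If $\|f\|_{C^{2M+1}(\mathbb T^M\times D)}$ is sufficiently small, the lost set of $h+f$ has measure at most $C\|f\|_{C^{2M+1}}^{1/2}$.*

**Remark 1.** Neither theorem applies to a perturbation that is merely small in the real supremum norm. Since $H_{\rm NN}-H$ depends on the data, a common threshold requires control of derivatives over the whole hypothesis class. Assumption 2 below provides it.

## 4 Main Results

Throughout, $\mathcal F$ is the hypothesis class and $E=H_{\rm NN}-H$. The points $u_i$ are independent with a common law $P$ on $\Omega$. The positive constants $C,c$ may change from line to line. They may depend on the target, the domains, $P$, and the bounds in Assumption 2. They do not depend on $n$, the sample, the individual network, or the integer parameter $m$ used below.

### 4.1 Regularity and Approximation Properties of HNNs

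**Assumption 2.** One of the following holds.

- *Analytic case.* The maps $h$ and $\phi$ are real-analytic. There are $\rho,B>0$ such that, for every $H_{\rm NN}\in\mathcal F$, the function $E$ is holomorphic on $\Omega_\rho$ and $|\nabla E|\le B$ there.
- *Smooth case.* The maps $h$ and $\phi$ are $C^\infty$. For each $r$, the norms $\|\nabla E\|_{C^r(\Omega)}$ are bounded over $\mathcal F$.

**Lemma 1.** *Let $\mathcal F$ consist of the perceptrons with $l$ hidden layers, arbitrary widths and biases, and weight matrices of norm at most $c_A\ge1$. The norm may be the spectral norm or the maximum row sum. If $h,\phi$ are analytic and the activation is $\tanh$, the analytic case holds. If $h,\phi$ are $C^\infty$ and each derivative of positive order of the activation is bounded, the smooth case holds.*

*Proof.* On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh'z|\le2$, and hence $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$. If $|\operatorname{Im}u|\le(\pi/4)(2c_A)^{-l}$, all pre-activations therefore stay in this strip, and $|\nabla H_{\rm NN}|\le(2c_A)^{l+1}$.

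For a smooth activation $\sigma$, the $r$-th derivative of the componentwise map has multilinear norm at most $\sup|\sigma^{(r)}|$ in both $\ell^2$ and $\ell^\infty$. The chain rule gives the second claim. ∎

We will use three classical facts.

**(F1)** A polynomial of degree at most $m$ that is bounded by $1$ on a fixed real ball is bounded by $(C(1+|z|))^m$ on $\mathbb C^d$. This is the Bernstein–Walsh inequality.

**(F2)** Given $\rho>0$, there is $\rho'>0$ such that every holomorphic $g$ with $|g|\le1$ on $\Omega_\rho$ is within $Ce^{-cm}$, on $\Omega_{\rho'}$, of a polynomial of degree at most $m$. The polynomial can be taken real if $g$ is real. This is the uniform Bernstein–Walsh–Siciak theorem (see Pierzchała 2012), applied to a polynomially convex compact neighborhood of $\Omega$.

**(F3)** Let $g$ be holomorphic with $|g|\le1$ on a complex ball of radius $r$ about a real point $x$, and let $|g|\le\delta\le1$ at the real points of the ball. Then $|g(x+iy)|\le\delta^{1-2|y|/r}$ for real $y$ with $|y|<r/2$. This is the two-constants theorem in a half-disc.

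For the lower bounds we need networks with small weights and prescribed critical points. Let $\mathcal G(\beta)$ be the set of finite sums

$$g(u)=\sum_jc_j\tanh(w_j\cdot u+b_j),\qquad |w_j|=1,\quad\sum_j|c_j|\le\beta.$$

Such a function is holomorphic and bounded by $C\beta$ on $\Omega_1$.

**Lemma 2.** *Given $\rho>0$, there are $\rho',C>0$ such that the following holds for all $m\ge1$. Let $p$ be a real polynomial of degree at most $m$ with $|p|\le1$ on $\Omega$, and let $X\subset\Omega$ be a finite set of zeros of $p$. Let $q$ be real-analytic and holomorphic on $\Omega_\rho$, with $|q|\le e^m$ there. Then some $g\in\mathcal G(e^{Cm})$ satisfies*

$$|g-p^2q|\le e^{-m}\ \text{ on }\Omega_{\rho'},\qquad \nabla g=0\ \text{ on }X.$$

The proof is in Appendix B.

### 4.2 Generalization Error Analysis of HNNs

**Assumption 3.** The law $P$ dominates a positive multiple of Lebesgue measure on $\Omega$.

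We write $W^{j}$ for the $L^2$ Sobolev space of order $j$.

**Lemma 3.** *Let $Y$ be a compact subset of an open set $O\subset\Omega$. There are smooth functions $0\le\chi_m\le1$, equal to $1$ on $Y$ and supported in a fixed compact subset of $O$, with the following property. If $g$ is holomorphic on $\Omega_\rho$ and $|g|\le B$, then*

$$\|\chi_mg\|_{W^j}\le(Cm)^j\big(\|\chi_mg\|_{L^2}+e^{-m}\big),\qquad0\le j\le m. \tag{3}$$

*Proof.* Take cutoffs with $|\partial^\alpha\chi_m|\le(Cm)^{|\alpha|}$ for $|\alpha|\le m$ (Hörmander 1990, Theorem 1.4.2). Cauchy's inequalities and the Leibniz rule give $\|\chi_mg\|_{W^m}\le(C_1m)^m$. Put $\Lambda=eC_1m$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Since $\langle\xi\rangle^j\le\Lambda^j+\Lambda^{j-m}\langle\xi\rangle^m$, Plancherel's theorem gives (3). ∎

**Theorem 3.** *Under Assumptions 1 and 2, the following bounds hold simultaneously for all $H_{\rm NN}\in\mathcal F$.*

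*(i) Suppose that Assumption 3 holds, and let $m\ge1$ be an integer. With probability at least $1-Cm^d\exp(-cn/m^d)$,*

$$\|\nabla E\|_{L^2(\Omega'')}^2\le CL_{\rm train}+Ce^{-2m}$$

*in the analytic case. In the smooth case the last term is replaced by $C_rm^{-r}$, for any $r$.*

*(ii) In the analytic case, suppose only that $P$ is not singular with respect to Lebesgue measure. With probability at least $1-Ce^{-cn}$,*

$$\sup_\Omega|\nabla E|\le CL_{\rm train}^c+C\exp(-cn^{1/d}).$$

*Proof.* Let $g$ be a component of $\nabla E$. By enlarging $C$, we may assume that $m$ and $n$ are large.

(i) In the analytic case, apply Lemma 3 with $Y=\Omega''$ and $O=\operatorname{int}\Omega$, and put $G=\chi_mg$. Take a grid of cubes of side $\sigma=c_1/m$, with $c_1$ small. The cubes meeting the support of $\chi_m$ lie in $\Omega$, and each has probability at least $c\sigma^d$. By Chernoff's bound and a union bound, with the stated probability each of them contains at least $cn\sigma^d$ sample points. This event does not depend on the network.

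In each such cube $Q$, let $u_Q$ be a sample point at which $|G|$ is smallest. Then $\sum_Q\sigma^d|G(u_Q)|^2\le CL_{\rm train}$. The Sobolev and Poincaré inequalities, rescaled to $Q$, give

$$\|G\|_{L^2(Q)}^2\le2\sigma^d|G(u_Q)|^2+C\sum_{j=1}^d\sigma^{2j}\|D^jG\|_{L^2(Q)}^2.$$

Summing over $Q$ and using (3), we obtain

$$\|G\|_{L^2}^2\le CL_{\rm train}+C\sum_{j=1}^d(Cc_1)^{2j}\big(\|G\|_{L^2}^2+e^{-2m}\big).$$

For small $c_1$, the term $\|G\|_{L^2}^2$ on the right is absorbed by the left side.

In the smooth case, use a fixed cutoff. The proof of Lemma 3 with $\Lambda=m$ gives $\|G\|_{W^j}\le m^j(\|G\|_{L^2}+C_rm^{-r})$ for $j\le r$, and the same argument applies.

(ii) There is a set $X$ of positive volume on which $P$ dominates a positive multiple of Lebesgue measure. Around a density point of $X$, fix a cube $Q\subset\Omega$ with $|X\cap Q|\ge\frac34|Q|$. Take it so small that the Taylor polynomials $p_j$ of $g$ at its center satisfy $|g-p_j|\le C(32d)^{-j}$ on $Q$, uniformly over $\mathcal F$.

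For a polynomial $p$ of degree at most $j$ and a measurable set $Y\subset Q$, the inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|p|\le(4d|Q|/|Y|)^j\sup_Y|p|$. Consequently the set

$$\{u\in Q:\ |p(u)|\ge\tfrac12(8d)^{-j}\sup\nolimits_Q|p|\} \tag{4}$$

has volume at least $|Q|/2$. Its probability is therefore at least a constant $c_2>0$.

For $j\le m$, the sets (4) are non-negativity sets in $Q$ of polynomials of degree at most $2m$. They form a class of VC dimension at most $Cm^d$. By the VC law of large numbers (Vershynin 2018, Section 8.3) and the bounded differences inequality, with probability at least $1-e^{-cn}$ all their empirical frequencies are within $C\sqrt{m^d/n}+c_2/4$ of their probabilities.

Choose $m=\lfloor c_3n^{1/d}\rfloor$ with $c_3$ small. Each set (4) then contains at least $c_2n/2$ sample points, and at one of these $|g|\le C\sqrt{L_{\rm train}}$. Applying this to $p_j$ gives

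$$\sup_Q|g|\le C\big((8d)^j\sqrt{L_{\rm train}}+4^{-j}\big),\qquad 0\le j\le m.$$

We may assume $L_{\rm train}\le1$. Taking the largest $j\le m$ with $(8d)^j\le L_{\rm train}^{-1/4}$ yields $\sup_Q|g|\le C(L_{\rm train}^c+4^{-m})$.

Finally, (F3) transfers smallness from $Q$ to a complex ball. Hadamard's three-circles theorem along a fixed finite chain of balls then gives $\sup_\Omega|g|\le C(\sup_Q|g|)^c$. ∎

### 4.3 Estimates on the Error in the Hamiltonian

Put $f=E\circ\phi$, so that $H_{\rm NN}\circ\phi=h+f$. Constants do not affect the dynamics, so we normalize $f$ to vanish at a point of $\mathbb T^M\times D$.

**Lemma 4.** *In the analytic case, let $\lambda=\|\nabla E\|_{L^2(\Omega'')}$. For each $b\in(0,1)$ there are $s,\lambda_0>0$ such that, if $0<\lambda\le\lambda_0$, then $|f|\le\lambda^{1-b}$ on the $s$-neighborhood of $\mathbb T^M\times D$, and*

$$\|\nabla f\|_{L^2(\mathbb T^M\times D')}\le C\lambda,\qquad\|\nabla f\|_{W^1(\mathbb T^M\times D')}\le C\lambda\log(1/\lambda). \tag{5}$$

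*Proof.* Apply Lemma 3 to the components of $\nabla E$, with $Y=\Omega'$, $O=\operatorname{int}\Omega''$ and $m=\lceil\log(1/\lambda)\rceil$. The cases $j=0,1$ give (5). The case $j=d$ and the Sobolev inequality give $\sup_{\Omega'}|\nabla E|\le C\lambda\log^d(1/\lambda)$. By (F3),

$$|\nabla f|\le C\big(\lambda\log^d(1/\lambda)\big)^{1-Cs}$$

on the $s$-neighborhood, for small $s$. Choose $s$ with $Cs<b$ and integrate along paths. ∎

### 4.4 KAM Theory for HNNs

We first describe where tori are lost. Write $f=\sum_{\ell\in\mathbb Z^M}f_\ell(J)e^{i\ell\cdot\theta}$. Let $\mathcal P$ contain one vector from each pair $\pm k$ of primitive integer vectors. For $k\in\mathcal P$, define the potential

$$V_k(x,J)=\big(k\cdot\nabla^2h(J)k\big)\sum_{j\ne0}f_{jk}(J)e^{ijx}$$

and the *island*

$$Z_k=\Big\{(\theta,J)\in\mathbb T^M\times D:\ (k\cdot\omega(J))^2+2V_k(k\cdot\theta,J)<2\max_xV_k(x,J)\Big\}.$$

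Put $Z=\bigcup_kZ_k$. On $Z_k$ we have

$$\frac{|k\cdot\omega(J)|}{|k|}\le C\sum_{j\ne0}|f_{jk}(J)|^{1/2}. \tag{6}$$

**Theorem 4.** *There is $\kappa=\kappa(M)\in(0,\frac12)$ with the following property. Let $h$ be analytic and satisfy Assumption 1, and let $s>0$. Let $f$ be real-analytic on $\mathbb T^M\times\mathcal U$, and holomorphic with $|f|\le\varepsilon$ on the $s$-neighborhood of $\mathbb T^M\times D$. If $\varepsilon$ is sufficiently small, the lost set of $h+f$ satisfies*

$$|\mathcal N\setminus Z|\le C\varepsilon^{1/2+\kappa}.$$

*If, in addition, $\nabla^2h$ and $\nabla_J^2(h+f)$ are definite on $\mathbb T^M\times\mathcal U$, then*

$$|Z\setminus\mathcal N|\le C\varepsilon^{1/2+\kappa}.$$

*The constant and the smallness threshold do not depend on $f$.*

The proof is in Appendix A. Because the exponent exceeds $1/2$, it compensates for the loss of $b$ in Lemma 4. The islands themselves involve only real values of $f$, and can be estimated by $L^2$ norms.

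**Theorem 5.** *Under Assumption 1 and the analytic case of Assumption 2, every $H_{\rm NN}\in\mathcal F$ satisfies*

$$\mu(H_{\rm NN})\le C\,\Phi\big(\|\nabla E\|_{L^2(\Omega'')}^2\big).$$

*Proof.* Let $\lambda=\|\nabla E\|_{L^2(\Omega'')}$. The claim is trivial if $\lambda=0$ or if $\lambda$ exceeds a fixed positive constant. Otherwise apply Lemma 4 with $b=\kappa$, and Theorem 4 with $\varepsilon=\lambda^{1-\kappa}$. Since $(1-\kappa)(\frac12+\kappa)\ge\frac12$, we get $\mu(H_{\rm NN})\le|Z|+C\lambda^{1/2}$.

Use $\omega$ as the action coordinate. For $\ell\neq0$, write $\omega=x\ell/|\ell|+y$ with $y\perp\ell$. By (6) and Fubini's theorem,

$$|Z|\le C\sum_{\ell\ne0}\int\sup_x|f_\ell(x,y)|^{1/2}\,dy,$$

where $(x,y)$ is restricted to $\omega(D)$. Put $K=\lceil(8/s)\log(1/\varepsilon)\rceil$. Since $|f_\ell|\le\varepsilon e^{-s|\ell|}$, the terms with $|\ell|>K$ contribute at most $C\varepsilon$.

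For the other terms, let $v$ be $f_\ell$ multiplied by a fixed cutoff that equals $1$ on $\omega(D)$ and is supported in $\omega(D')$. Then $\int\sup_x|v|^2dy\le2\|v\|_{L^2}\|\partial_xv\|_{L^2}$. By Hölder's inequality in $y$, the term with index $\ell$ is at most $Cb_\ell^{1/4}$, where

$$b_\ell=\|f_\ell\|_{L^2(D')}\|f_\ell\|_{W^1(D')}.$$

Cauchy–Schwarz, Parseval's identity and (5) give

$$\sum_\ell|\ell|^2b_\ell\le C\|\partial_\theta f\|_{L^2}\|\partial_\theta f\|_{W^1}\le C\lambda^2K.$$

Hölder's inequality in $\ell$ now yields

$$\sum_{0<|\ell|\le K}b_\ell^{1/4}\le\Big(\sum_\ell|\ell|^2b_\ell\Big)^{1/4}\Big(\sum_{0<|\ell|\le K}|\ell|^{-2/3}\Big)^{3/4}\le C\lambda^{1/2}K^{(3M-1)/4}.$$

This is the claim, as $K\le C\log(1/\lambda)$. ∎

We can now prove the main theorem.

**Theorem 6.** *Under Assumptions 1 and 2, the following bounds hold simultaneously for all $H_{\rm NN}\in\mathcal F$.*

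*(i) In the analytic case, suppose that Assumption 3 holds. For every integer $m\ge1$, with probability at least $1-Cm^{2M}\exp(-cn/m^{2M})$,*

$$\mu(H_{\rm NN})\le C\,\Phi(L_{\rm train})+Ce^{-m/4}.$$

*(ii) In the analytic case, suppose only that $P$ is not singular. With probability at least $1-Ce^{-cn}$,*

$$\mu(H_{\rm NN})\le CL_{\rm train}^c+C\exp(-cn^{1/(2M)}).$$

*(iii) In the smooth case, suppose that Assumption 3 holds. With the probability in (i), for all $b\in(0,\frac14)$ and $r>0$,*

$$\mu(H_{\rm NN})\le C_{b,r}\big(L_{\rm train}^{1/4-b}+m^{-r}\big).$$

*Proof.* The function $\Phi$ is subadditive, and $\Phi(x)\le C\Phi(y)$ for $x\le y$. Parts (i) and (ii) therefore follow from Theorems 3 and 5.

In the smooth case, the Gagliardo–Nirenberg inequality and the uniform derivative bounds give $\|f\|_{C^{2M+1}(\mathbb T^M\times D)}\le C_b\|\nabla E\|_{L^2(\Omega'')}^{1-4b}$. Theorems 2 and 3(i) then give (iii). ∎

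**Remark 2.** Taking $m$ to be a small multiple of $(n/\log(n/\delta))^{1/(2M)}$ gives the bound in the Introduction. Taking $m$ to be a large constant shows that, with probability at least $1-Ce^{-cn}$, every network whose loss is below a fixed threshold has a set of invariant tori of positive measure. This is the conclusion of Chen, Matsubara, and Yaguchi (2022, Theorem 10). Their $p$-norm loss $L_p$ is covered, because $L_{\rm train}\le CL_p^{2/p}$ for $p\ge2$.

With noisy labels the observed loss does not tend to zero, but the lost volume still does.

**Corollary 1.** *In the setting of Theorem 6(i), let the labels be $y_i=\nabla H(u_i)+\xi_i$, with independent centered Gaussian noise of fixed covariance. Put $\widehat L(F)=n^{-1}\sum_i|\nabla F(u_i)-y_i|^2$. For $n\ge2$, with probability at least $1-C/n$, every $H_{\rm NN}\in\mathcal F$ and $\gamma\ge0$ with $\widehat L(H_{\rm NN})\le\widehat L(H)+\gamma$ satisfy*

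$$\mu(H_{\rm NN})\le C\,\Phi(\gamma)+Cn^{-1/4}(\log n)^{(5M-1)/4}.$$

*Proof.* Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, and let $L_{\rm train}$ still denote (2). Expanding the squares gives $L_{\rm train}\le\gamma+2\langle\xi,\nabla E\rangle_n$.

By (F2), $\nabla E$ is uniformly within $1/n$ of a polynomial vector field of degree at most $C\log n$. Let $\Pi$ be the orthogonal projection onto the sample values of such fields. Its rank is at most $C\log^dn$. By the $\chi^2$ tail bound, with probability at least $1-2/n$ we have $\|\Pi\xi\|_n^2\le Cn^{-1}\log^dn$ and $\|\xi\|_n\le C$. Moreover,

$$\langle\xi,\nabla E\rangle_n\le\|\Pi\xi\|_n\big(\sqrt{L_{\rm train}}+1/n\big)+\|\xi\|_n/n.$$

Hence $L_{\rm train}\le C(\gamma+n^{-1}\log^dn)$. Apply Theorem 6(i) with $m=\lceil\log^2n\rceil$. ∎

### 4.5 Optimality

**Theorem 7.** *Let Assumption 1 hold with $h,\phi$ analytic and $\nabla^2h$ definite on $\mathcal U$. Fix $\beta>0$.*

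*(i) Suppose that $P$ has a bounded density. For every sufficiently small $L>0$ there is $g\in\mathcal G(\beta)$ such that $H+g$ has expected training loss at most $L$, for every $n$, and*

$$\mu(H+g)\ge c\,\Phi(L).$$

*(ii) For every $n\ge1$ and all points $u_1,\dots,u_n\in\Omega$, there is $g\in\mathcal G(\beta)$ such that $H+g$ has zero training loss and*

$$\mu(H+g)\ge\exp(-Cn^{1/(2M)}).$$

The proof is in Appendix C.

**Example.** The target can itself be a network. In canonical coordinates let

$$H=\sum_{j=1}^M\big(v(q_j)+v(p_j)\big),\qquad v(x)=\tanh(x-b)-\tanh(x+b),$$

with $b>0$ small. Then $v(x)=v(0)+a_2x^2+a_4x^4+\cdots$ with $a_2>0>a_4$. The system is a product of oscillators, and near the origin

$$h(J)=\text{const}+\sum_j\big(2a_2J_j+3a_4J_j^2+O(J_j^3)\big).$$

So $\nabla^2h$ is definite on a small ball of positive actions. All the functions $H+g$ in Theorem 7 then lie in a single class from Lemma 1, with one hidden layer and bounded row sums.

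**Remark 3.** For this target and class, Theorems 6 and 7 determine what is needed to guarantee $\mu\le\eta$ as $\eta\to0$, at a fixed confidence level.

- With enough data and a density bounded above and below, the admissible loss is of exact order $\eta^4/\log^{3M-1}(1/\eta)$.
- For networks with zero loss and any non-singular $P$, the required sample size is of exact order $\log^{2M}(1/\eta)$. No choice of the sample points improves this order.

## 5 Concluding Remarks

We have determined the worst-case order of the volume of tori lost by a trained HNN as a function of its loss, and the order of the sample size needed to control that volume. The upper bounds are uniform over the hypothesis class, so they hold for any training algorithm.

The lower bounds concern primary tori, which are the ones that continue the motions of the target. The islands may contain secondary tori created by the learning error. Our constants depend on the dimension and are not explicit, and we do not claim that the exponents of the loss in Theorem 6(ii) and (iii) are optimal.

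## Appendix A. Proof of Theorem 4

Put

$$K=\lceil(8/s)\log(1/\varepsilon)\rceil,\qquad t=\varepsilon^{2\kappa},\qquad R=\varepsilon^{1/2}/t.$$

The number $\kappa\le10^{-3}$ is fixed in Step 4. We write $O^*(x)$ for a quantity bounded by $CK^Cx$. For small $\varepsilon$, every fixed power of $K$ is smaller than every fixed positive power of $1/t$. It thus suffices to bound both set differences by $O^*(\varepsilon^{1/2}t)$.

### Step 1. Division of the action space

We have $|f_\ell|\le\varepsilon e^{-s|\ell|}$. The modes with $|\ell|>K$ therefore sum to at most $\varepsilon^3$ on $|\operatorname{Im}\theta|\le s/2$. Since $\omega$ is a diffeomorphism, distinct $k,k'\in\mathcal P$ satisfy

$$|\{|k\cdot\omega|\le x\}|\le Cx/|k|,\qquad|\{|k\cdot\omega|\le x,\ |k'\cdot\omega|\le x'\}|\le Cxx' \tag{7}$$

within $\mathcal U$. The second bound uses $|k\wedge k'|\ge1$. By (6) and (7), the islands with $|k|>K$ have total measure at most $\varepsilon$, and we disregard them. Let $\mathcal P_K=\{k\in\mathcal P:|k|\le K\}$. For $k\in\mathcal P_K$, we have $|k\cdot\omega|\le CK\varepsilon^{1/2}$ on $Z_k$.

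Cover $D$, with bounded overlap, by balls $B(J_0,R)$ with $J_0\in D$. Put $\delta(J)=\min_{k\in\mathcal P_K}|k\cdot\omega(J)|$. We call a ball

- *non-resonant* if $\delta(J_0)\ge K^2R$;
- *simply resonant* if $|k\cdot\omega(J_0)|<K^2R$ for one $k\in\mathcal P_K$, and $|k'\cdot\omega(J_0)|\ge\varepsilon^{1/4}$ for all other $k'\in\mathcal P_K$;
- *doubly resonant* otherwise.

Each $k\cdot\omega$ varies by at most $CKR$ on a ball. By (7), the doubly resonant balls have total volume $O^*(R\varepsilon^{1/4})$, which is negligible. The simply resonant balls have total volume $O^*(R)$. No remaining island lies over a non-resonant ball, and only $Z_k$ can lie over a simply resonant one.

### Step 2. Non-resonant balls

Let $\delta_0=\delta(J_0)$, so that $K^2R\le\delta_0\le C$. On the complex ball $|I-J_0|<8R$ we have $|\ell\cdot\omega(I)|\ge\delta_0/2$ for $0<|\ell|\le K$. Define

$$\Gamma(\theta,I)=-\sum_{0<|\ell|\le K}\frac{f_\ell(I)}{i\ell\cdot\omega(I)}e^{i\ell\cdot\theta}.$$

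For $|\operatorname{Im}\theta|\le s/2$, both $\Gamma$ and $\partial_\theta\Gamma$ are $O(\varepsilon/\delta_0)=O(t^2R)$. On the ball of radius $6R$, Cauchy's inequalities show that $\partial_I\Gamma$, $\partial_\theta\partial_I\Gamma$ and $R\,\partial_I^2\Gamma$ are $O(t^2)$.

The equations $J=I+\partial_\theta\Gamma$ and $\vartheta=\theta+\partial_I\Gamma$ therefore define a holomorphic symplectic map $(\vartheta,I)\mapsto(\theta,J)$ for $|\operatorname{Im}\vartheta|<s/4$, $|I-J_0|<4R$. The image of $\mathbb T^M\times B(J_0,2R)$ contains $\mathbb T^M\times B(J_0,R)$. By Taylor's formula, the new Hamiltonian is

$$h(I)+f_0(I)+O(\varepsilon^2/\delta_0^2).$$

Since $\nabla^2f_0=O(\varepsilon)$, Theorem 1 applies with $r=2R$, a constant $\Lambda$, and $\eta=C\varepsilon^2/(\delta_0R)^2=O(t^4)$. Along each resulting torus, the map $\vartheta\mapsto\theta$ is $O(t^2)$-close to the identity in $C^1$. The torus is thus a Lagrangian graph in the original variables as well.

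The lost volume over this ball is at most $CR^M\varepsilon/(\delta_0R)$. On the ball, $\delta(J)$ lies between $\delta_0/2$ and $2\delta_0$. By (7), the sum over all non-resonant balls is at most

$$\frac{C\varepsilon}{R}\int_{\mathcal U\cap\{\delta\ge R\}}\frac{dJ}{\delta(J)}=O^*(\varepsilon/R)=O^*(\varepsilon^{1/2}t).$$

It remains to show that, over each simply resonant ball, the relevant set differences have measure $O(t^2R^M)$. Their sum is then $O^*(t^2R)=O^*(\varepsilon^{1/2}t)$.

### Step 3. Reduction to a pendulum

Fix a simply resonant ball with resonance $k$, and put

$$Q=\nabla^2h(J_0),\quad a=k\cdot Qk,\quad\nu=\varepsilon^{-1/2}\omega(J_0),\quad W(x)=\varepsilon^{-1}\sum_{j\ne0}f_{jk}(J_0)e^{ijx}.$$

The functions $W$ and $W'$ are $O(1)$ for $|\operatorname{Im}x|\le s/2$. The number $a$ may vanish when $Q$ is indefinite.

Let $\Gamma_1(\theta)$ be the sum defining $\Gamma(\theta,J_0)$, with the multiples of $k$ omitted. Then $\nabla\Gamma_1=O(\varepsilon^{3/4})$. Substitute

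$$J=J_0+\varepsilon^{1/2}y+\nabla\Gamma_1(\theta),$$

drop constant terms, and divide the Hamiltonian by $\varepsilon$. This rescales time and preserves Lagrangian graphs and ratios of volumes. The term $\omega(J_0)\cdot\nabla\Gamma_1$ cancels the non-resonant modes of order at most $K$. Taylor's formula gives the Hamiltonian

$$G(\theta,y)=\nu\cdot y+\tfrac12y\cdot Qy+W(k\cdot\theta)+\mathcal R(\theta,y),$$

where

$$|\mathcal R|\le C(\varepsilon^{1/4}t^{-10}+\varepsilon^{1/2}t^{-30})\le\varepsilon^{1/5}\quad\text{for }|y|\le t^{-10},\ |\operatorname{Im}\theta|\le s/4. \tag{8}$$

The original ball lies within $|y|\le2/t$. Define

$$\lambda(y)=k\cdot(\nu+Qy),\qquad w=aW,\qquad w^*=\max w,$$

$$\mathcal E(\theta,y)=\lambda(y)^2+2w(k\cdot\theta)-2w^*.$$

For $|y|\le2/t$ we have $\lambda=O^*(1/t)$, and

$$\varepsilon^{-1/2}k\cdot\omega(J)=\lambda(y)+O^*(\varepsilon^{1/4}),\qquad\varepsilon^{-1}V_k(x,J)=w(x)+O^*(R).$$

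Hence the points of $\mathbb T^M\times D$ over the ball with $\mathcal E\le-t^2$ belong to $Z_k$, and those with $\mathcal E\ge t^2$ do not.

For fixed $\theta$, the condition $|\mathcal E|<t^2$ confines $\lambda$ to a set of length at most $3t$. Since $|\nabla\lambda|=|Qk|\ge c$, these points form a fraction $O(t^2)$ of $\{|y|\le2/t\}$. We treat the two remaining regions in turn.

### Step 4. Most points with $\mathcal E\ge t^2$ lie on primary tori

In this region $\lambda\ne0$. We treat $\lambda>0$; the other case follows by replacing $k$ with $-k$. Write $\langle\cdot\rangle$ for the mean over $x\in\mathbb T$. For $z>2w^*$, put

$$q(x,z)=\sqrt{z-2aW(x)},\qquad m_j(z)=\langle q^{-j}\rangle.$$

The function $W'/q$ has mean zero, being the derivative of a function of $W$. Let $p(x,z)$ be the mean-zero primitive of $-W'/q$. Then $ap=q-\langle q\rangle$. Since $\partial_z\langle q\rangle=m_1/2>0$, the equation $\langle q\rangle=\lambda$ defines a function $z(\lambda)$. We regard $p$ and $q$ as functions of $(x,\lambda)$, so that $q=\lambda+ap$.

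The quantity

$$b(\lambda)=\lambda p+\tfrac12ap^2+W$$

does not depend on $x$, because its $x$-derivative is $q\,\partial_xp+W'=0$. Squaring $q=\lambda+ap$ gives $z=\lambda^2+2ab$.

Let $\Gamma_2(x,\lambda)$ be the mean-zero primitive of $p$ in $x$. The generating function $I\cdot\theta+\Gamma_2(k\cdot\theta,\lambda(I))$ gives

$$y=I+kp,\qquad\vartheta=\theta+Qk\,\partial_\lambda\Gamma_2.$$

We have

$$\det\frac{\partial\vartheta}{\partial\theta}=1+a\,\partial_\lambda p=\partial_\lambda q=\frac1{m_1q}>0.$$

A local diffeomorphism of a torus that is homotopic to the identity is a diffeomorphism. These equations therefore define a symplectic map $\Psi:(\vartheta,I)\mapsto(\theta,y)$. It transforms $G-\mathcal R$ into

$$\overline G(I)=\nu\cdot I+\tfrac12I\cdot QI+b(\lambda(I)).$$

*Non-degeneracy.* The Hessian of $\overline G$ is $Q+b''(Qk)(Qk)^\top$, and its determinant is $(1+ab'')\det Q$. From $z'=2/m_1$ and $\partial_zm_1=-m_3/2$ we obtain

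$$1+ab''=\frac{z''}2=\frac{m_3}{m_1^3}\ge1 \tag{9}$$

by Jensen's inequality. We have not divided by $a$, so this also holds when $a=0$.

*Coverage.* Take a point with $|y|\le2/t$, $\lambda(y)>0$ and $\mathcal E\ge t^2$. Put $z=\lambda(y)^2+2w(k\cdot\theta)$, which lies in $[2w^*+t^2,t^{-3}]$, and put $I=y-kp(k\cdot\theta,z)$. Then $\lambda(I)=q-ap=\langle q\rangle$. Also $|I|\le t^{-2}$, because $p=O(1/t)$. So the point lies in $\Psi(\mathbb T^M\times\mathcal I)$, where

$$\mathcal I=\{I:\ |I|\le t^{-2},\ z(\lambda(I))\in[2w^*+t^2,t^{-3}]\}.$$

*Complex bounds.* Let $z$ be within $t^3$ of this interval, and let $|\operatorname{Im}x|\le t^3$. Then $\operatorname{Re}(z-2w(x))\ge t^2/2$. So $q$, $1/q$ and $p$ are holomorphic in $(x,z)$ and bounded by $t^{-2}$. At real points over $\mathcal I$ we have $\partial_z\langle q\rangle\ge t^2/2$ and $\det(\partial\vartheta/\partial\theta)\ge t^3$.

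Apply Cauchy's inequalities and the quantitative inverse function theorem, first to $z\mapsto\langle q\rangle$ and then to $\theta\mapsto\vartheta$. Each application costs a fixed power of $t$. Hence there is $A_1=A_1(M)\ge1$, independent of $\kappa$, such that for every $I_0\in\mathcal I$:

- $\Psi$ and $\overline G$ are holomorphic for $|\operatorname{Im}\vartheta|<t^{A_1}$, $|I-I_0|<t^{A_1}$;
- $\Psi$ maps this set into the domain in (8);
- $D\Psi$, $\partial\vartheta/\partial\theta$ and $\nabla^2\overline G$ are bounded there by $t^{-A_1}$.

*Application of the KAM theorem.* Put $r=1/\Lambda=t^{2A_1+1}$ and $\eta=\varepsilon^{1/5}/r^2$. Cover $\mathcal I$, with bounded overlap, by balls of radius $r$ centered in $\mathcal I$. By (8) and (9), Theorem 1 applies on each ball provided that $\eta\le\Lambda^{-A}$. The total exceptional measure is at most

$$Ct^{-2M}\Lambda^{A+1}\varepsilon^{1/10}.$$

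We now fix $\kappa=\kappa(M)$ so small that $\eta\le\Lambda^{-A}$ and that this measure is at most $t^2$, for small $\varepsilon$.

On a resulting torus $I=g(\vartheta)$, the derivative of $\vartheta\mapsto\theta$ is $\partial_\vartheta\theta+\partial_I\theta\,Dg$. It is invertible because $t^{-2A_1}r<1$, and the map is homotopic to the identity. The image of the torus is therefore a Lagrangian graph over $\theta$, and so a primary torus of $h+f$. This proves the first assertion of Theorem 4.

### Step 5. In the definite case, no point with $\mathcal E\le-t^2$ lies on a primary torus

Changing the sign of the Hamiltonian changes neither $\mathcal N$ nor $Z$. We may thus assume that $Q$ is positive definite, so that $a\ge c$. Then $G$ is convex in $y$ on the convex fiber $\{y:J\in\mathcal U\}$.

Consider an orbit that starts with $|y|\le2/t$ and $\mathcal E\le-t^2$, and follow it for the rescaled time $T=t^{-3}$. Since $\dot y=O^*(1)$, it remains in $|y|\le t^{-4}$. Lift $\theta$ to $\mathbb R^M$ and put $x=k\cdot\theta$. By (8) and Cauchy's inequalities,

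$$\dot x=\lambda+O^*(\varepsilon^{1/5}),\qquad\dot\lambda=-w'(x)+O^*(\varepsilon^{1/5}).$$

So $\mathcal E$ changes by $O^*(t^{-7}\varepsilon^{1/5})$, which is less than $t^2/2$. Throughout $[0,T]$ we therefore have

$$w(x)\le w^*-t^2/4,\qquad\dot x=O^*(1). \tag{10}$$

In particular, $x$ stays in $(x^*,x^*+2\pi)$ for some maximum point $x^*$ of $w$.

Let $\mathcal L(\theta,\dot\theta)=\max_y\,(y\cdot\dot\theta-G(\theta,y))$, the maximum being taken over the fiber. Suppose that the orbit lies on a primary torus $y=y_*+\nabla v(\theta)$. Orbits are dense in this torus, so $G$ equals a constant $G_*$ on it. Every piecewise $C^1$ curve $\gamma$ satisfies

$$\mathcal L(\gamma,\dot\gamma)\ge(y_*+\nabla v(\gamma))\cdot\dot\gamma-G_*,$$

and by convexity equality holds along the orbit. The integral of the right side over $[0,T]$ depends only on the endpoints. Hence the orbit minimizes $\int_0^T\mathcal L$ among curves with its endpoints. We construct a curve with smaller action.

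If $\dot\theta=\nu+Q\zeta$ with $|\zeta|\le t^{-5}$, then

$$y\cdot\dot\theta-G=\tfrac12\zeta\cdot Q\zeta-W(k\cdot\theta)-\tfrac12(y-\zeta)\cdot Q(y-\zeta)-\mathcal R.$$

This concave function of $y$ is smaller on the sphere $|y-\zeta|=1$ than at its center. Its maximum is thus attained inside the sphere, and

$$\mathcal L=\tfrac12\zeta\cdot Q\zeta-W(k\cdot\theta)+O(\varepsilon^{1/5}). \tag{11}$$

Let $\xi$ move linearly from $x(0)$ to $x^*$ during $[0,1]$, rest at $x^*$, and move linearly to $x(T)$ during $[T-1,T]$. Put

$$\gamma=\theta+(\xi-x)Qk/a.$$

This curve has the same endpoints as $\theta$, and $k\cdot\gamma=\xi$. Passing from $\theta$ to $\gamma$ replaces $\zeta$ by $\zeta+(\dot\xi-\dot x)k/a$. Since $k\cdot Q\zeta=\dot x-k\cdot\nu$, the first term of (11) changes by

$$\frac{\dot\xi^2-\dot x^2}{2a}-\frac{k\cdot\nu}{a}(\dot\xi-\dot x).$$

The second summand integrates to zero. By (10) and (11),

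$$
\begin{aligned}
a\int_0^T\big(\mathcal L(\gamma,\dot\gamma)-\mathcal L(\theta,\dot\theta)\big)
&=\int_0^T\Big(\frac{\dot\xi^2-\dot x^2}2-w(\xi)+w(x)\Big)+O^*(T\varepsilon^{1/5})\\
&\le O^*(1)-\frac{Tt^2}4.
\end{aligned}
$$

This is negative because $Tt^2=1/t$, which contradicts minimality. The second assertion follows. ∎

## Appendix B. Proof of Lemma 2

**Reduction to a polynomial.** By (F1) and (F2), there is a real polynomial $\tilde q$ of degree at most $Cm$ such that $\Pi=p^2\tilde q$ is within $e^{-m}/3$ of $p^2q$ on $\Omega_{\rho'}$. We take $\rho'\le1$. By (F1) again, $|\Pi(z)|\le e^{Cm(1+|z|)}$ on $\mathbb C^d$.

**An entire cutoff.** Choose $R_0$ with $\Omega\subset B(0,R_0-3)$, and define

$$\chi(z)=(\tau/\pi)^{d/2}\int_{|v|\le R_0}e^{-\tau(z-v)\cdot(z-v)}\,dv,\qquad\tau\ge1.$$

The same integral over $\mathbb R^d$ equals $1$. It follows that $|1-\chi|\le Ce^{-\tau}$ on $\Omega_1$. Also $|\chi(x+iy)|\le e^{C\tau-\tau|x|^2/2}$ for $|y|\le2$.

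Let $\tau$ be a large constant times $m$. The entire function $F=\chi\Pi$ is then within $e^{-m}/3$ of $\Pi$ on $\Omega_1$. It satisfies $\nabla F=0$ on $X$, and

$$|F(x+iy)|\le e^{Cm-|x|^2}\qquad(|y|\le2).$$

Shifting the contour in the Fourier integral gives

$$|\widehat F(\xi)|+|\nabla\widehat F(\xi)|\le e^{Cm-2|\xi|}. \tag{12}$$

**An integral of neurons.** Fourier inversion in polar coordinates gives $F(u)=\int_{S^{d-1}}F_w(w\cdot u)\,dw$, where $\widehat F_w(r)=c_d|r|^{d-1}\widehat F(rw)$ for $r\in\mathbb R$. Define a real function $\alpha_w$ by

$$\widehat\alpha_w(r)=\frac i\pi\sinh(\pi r/2)\,\widehat F_w(r).$$

Since $\pi/2<2$, the bound (12) gives $\|\widehat\alpha_w\|_{W^1}\le e^{Cm}$. Hence $\|\alpha_w\|_{L^1}\le e^{Cm}$.

The Fourier transform of $\tanh'$ is $\pi r/\sinh(\pi r/2)$, so $F_w'=\tanh'*\alpha_w$. Because $\int\alpha_w=0$, the function $\tanh*\alpha_w$ vanishes at infinity, as does $F_w$. Therefore

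$$F(u)=\int_{S^{d-1}}\int_{\mathbb R}\tanh(w\cdot u-b)\,\alpha_w(b)\,db\,dw.$$

By analytic continuation this holds for $|\operatorname{Im}u|\le1$. Truncating in $b$ and discretizing the measure, we obtain $g_j\in\mathcal G(e^{Cm})$ with $g_j\to F$ uniformly on $\Omega_1$.

**Exact interpolation.** On the linear span of the neurons, the map $\mathcal T:g\mapsto(\nabla g(u))_{u\in X}$ has finite-dimensional range. Fix finitely many neurons whose images form a basis of this range. Since $\mathcal Tg_j\to0$, we can cancel $\mathcal Tg_j$ by subtracting from $g_j$ a combination of these neurons whose coefficients tend to zero. For large $j$, the corrected network has all the required properties. ∎

## Appendix C. Proof of Theorem 7

If $g\in\mathcal G(\beta')$, then $|g\circ\phi|\le C\beta'$ on a fixed complex neighborhood of $\mathbb T^M\times\mathcal U$. For small $\beta'$ the Hessian $\nabla_J^2(h+g\circ\phi)$ is therefore definite, and Theorem 4 gives

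$$\mu(H+g)\ge|Z|-C(\beta')^{1/2+\kappa}, \tag{13}$$

where $Z$ is the union of the islands of $g\circ\phi$.

### Proof of (i)

We spread the error over many resonances, concentrating each Fourier mode near its own resonant surface.

Choose a ball $B(\omega_*,2r_*)\subset\omega(D)$. Put $N=\lfloor c_0\log(1/L)\rfloor$, with $c_0$ small, and

$$\mathcal K=\{k\in\mathcal P:\ |k|\le N,\ |k\cdot\omega_*|<r_*|k|\}.$$

The last inequality defines a non-empty open cone, because $M\ge2$. Primitive vectors have positive density in such a cone, so $\#\mathcal K\ge cN^M$ for large $N$. Define

$$F(\theta,J)=\sum_{k\in\mathcal K}\psi(k\cdot\omega(J))\cos(k\cdot\theta),\qquad\psi(x)=\frac{\sin x}x.$$

Both $\psi$ and $\psi'$ lie in $L^2(\mathbb R)$. By orthogonality in $\theta$,

$$\|\nabla F\|_{L^2(\mathbb T^M\times\mathcal U)}^2\le C\sum_{k\in\mathcal K}|k|^2\,|k|^{-1}\le CN^{M+1}.$$

Moreover, $|F|\le e^{CN}$ on a fixed complex neighborhood of $\mathbb T^M\times\mathcal U$. Lemma 2, with $p=1$ and $q=F\circ\phi^{-1}$, gives $g_1\in\mathcal G(e^{CN})$ within $e^{-N}$ of $q$ on $\Omega_{\rho'}$. Put

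$$g=\alpha g_1,\qquad\alpha=c_1L^{1/2}N^{-(M+1)/2}.$$

For small $c_1$, the expected loss is $\int|\nabla g|^2dP\le C\alpha^2N^{M+1}\le L$. For small $c_0$, we have $g\in\mathcal G(L^{(1-\kappa)/2})$. Thus $g\in\mathcal G(\beta)$ for small $L$, and the last term of (13) is at most $CL^{1/4}$.

The sum $\sum_{j\ne0}f_{jk}e^{ijx}$ is the mean of $f$ over $\{k\cdot\theta=x\}$ minus its mean over $\mathbb T^M$. With $a_k=k\cdot\nabla^2h\,k$, the potentials of $g\circ\phi$ therefore satisfy

$$V_k(x,J)=\alpha a_k\big(\psi(k\cdot\omega)\cos x+O(e^{-N})\big),\qquad k\in\mathcal K.$$

Definiteness gives $|a_k|\ge c|k|^2$. Hence, for a small constant $c_2$, the island $Z_k$ contains

$$Y_k=\{(\theta,J)\in\mathbb T^M\times D:\ |k\cdot\omega|\le c_2|k|\sqrt\alpha,\ a_k\cos(k\cdot\theta)\le0\}.$$

The hyperplane $k^\perp$ passes within $r_*$ of $\omega_*$, so $|Y_k|\ge c\sqrt\alpha$. By (7), $|Y_k\cap Y_{k'}|\le CN^2\alpha$ for $k\ne k'$. For small $L$ it follows that

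$$|Z|\ge cN^M\sqrt\alpha-CN^{2M+2}\alpha\ge cL^{1/4}N^{(3M-1)/4}.$$

Together with (13), this proves (i). ∎

### Proof of (ii)

Choose an integer $1\le m\le Cn^{1/d}$ with $\binom{m+d}{d}>n$. There is a real polynomial $p$ of degree at most $m$ that vanishes at all the $u_i$ and has $\max_\Omega|p|=1$. Put $\tilde p=p\circ\phi$.

**A resonance on which $\tilde p$ is not too small.** Fix a closed ball $D_1\subset\operatorname{int}D$ on which the component $\omega_2$ does not vanish. By (F1), there is $C_1$ such that $|\tilde p|\le e^{C_1m}$ on a fixed complex neighborhood of $\mathbb T^M\times\mathcal U$, and $|\tilde p(\theta_0,J_1)|\ge e^{-C_1m}$ at some point of $\mathbb T^M\times D_1$. Define

$$J(\zeta)=\omega^{-1}\big(\omega(J_1)+\zeta\,\omega_2(J_1)(1,0,\dots,0)\big),\qquad G(\zeta)=\tilde p(\theta_0,J(\zeta)).$$

For a fixed small $r_0$, the function $G$ is holomorphic and bounded by $e^{C_1m}$ on $|\zeta|\le r_0$. For real $\zeta$ in this disc, $J(\zeta)$ stays in a fixed compact subset of $\operatorname{int}D$. Along the curve, $\omega_1/\omega_2=\zeta+\text{const}$.

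Put $N=\lceil2C_1m\rceil+1$ and $N_1=\lceil8N/r_0\rceil$. Let $\zeta_1<\dots<\zeta_N$ be the first non-negative values of $\zeta$ at which $\omega_1/\omega_2\in N_1^{-1}\mathbb Z$. They have spacing $1/N_1$ and satisfy $\zeta_j\le j/N_1\le r_0/8$. The $j$-th Lagrange basis polynomial for these nodes is thus bounded at $0$ by $\binom Nj$. Hermite's remainder formula on $|\zeta|=r_0$ gives

$$e^{-C_1m}\le|G(0)|\le2^N\max_j|G(\zeta_j)|+7^{-N}e^{C_1m}.$$

The last term is at most $e^{-C_1m}/7$. So at some node $J_0=J(\zeta_j)$ we have $|\tilde p(\theta_0,J_0)|\ge e^{-Cm}$. By construction, $k\cdot\omega(J_0)=0$ for some $k\in\mathcal P$ with $|k|\le Cm$.

**An island at this resonance.** By Cauchy's inequalities, $|\tilde p(\cdot,J_0)|\ge e^{-Cm}$ on a ball of radius $r=e^{-Cm}$ about $\theta_0$. The integral of $\cos^2(k\cdot\theta)$ over this ball is at least $cr^{M+2}$. Hence

$$\int_{\mathbb T^M}\tilde p(\theta,J_0)^2\cos^2(k\cdot\theta)\,d\theta\ge e^{-Cm}. \tag{14}$$

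Apply Lemma 2 to $p$, $X=\{u_1,\dots,u_n\}$ and $q=\cos(k\cdot\theta)\circ\phi^{-1}$, with $m$ replaced by a large constant times $m$. We obtain $g_1\in\mathcal G(e^{Cm})$ with $\nabla g_1(u_i)=0$ for all $i$. By (14), the $k$-th Fourier coefficient of $g_1\circ\phi$ has modulus at least $e^{-Cm}$ at $J_0$. By Cauchy's inequalities, a bound of the same form holds on a ball $B(J_0,e^{-Cm})\subset D$.

For $J$ in this ball, the potential $V_k(\cdot,J)$ of $g_1\circ\phi$ has mean zero, a first Fourier coefficient of modulus at least $e^{-Cm}$, and Lipschitz constant at most $e^{Cm}$. Its maximum is therefore at least $e^{-Cm}$. On an interval of length $e^{-Cm}$ around one of its zeros, we have $\max V_k-V_k\ge e^{-Cm}$.

Replacing $g_1$ by $\tau g_1$, with $0<\tau\le1$, multiplies $V_k$ by $\tau$. Since $k\cdot\omega(J_0)=0$, the island $Z_k$ of $\tau g_1\circ\phi$ has measure at least $\sqrt\tau\,e^{-Cm}$. When $\tau e^{Cm}$ is small, (13) gives

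$$\mu(H+\tau g_1)\ge\sqrt\tau\,e^{-Cm}-C(\tau e^{Cm})^{1/2+\kappa}.$$

Take $\tau=e^{-C_2m}$, with $C_2$ so large that the second term is at most half the first and that $\tau g_1\in\mathcal G(\beta)$. Then $H+\tau g_1$ has zero training loss, and

$$\mu(H+\tau g_1)\ge e^{-Cm}\ge\exp(-Cn^{1/(2M)}).\qquad∎$$
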